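# The Cost of Coupling Two Models in Robustness Transfer: Nearly Tight Bounds for Multiclass Linear Classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Bounds for robust domain adaptation depend on the adversarial Rademacher complexity over $\mathcal H\Delta\mathcal H$, where one perturbation acts on two models at once. For $\ell_1$-bounded linear models under $\ell_\infty$ attack, Deng et al. bounded this complexity with a factor $\sqrt d$ that is absent for a single model. They suggested that coupling the two models is the cause. We determine the cost of coupling for $K$-class linear models with $\ell_p$-bounded rows, for every $1\le p\le2$. Up to subpolynomial factors, it multiplies the effective attack radius by $\min\{d,K,n/K\}^{1/p-1/2}$. The factor $\sqrt d$ can therefore be removed for few classes and cannot be removed for many. The lower bound makes the adversary run the local decoder of a Reed–Muller code. For the 0–1 loss, we show that robust disagreement has VC dimension $\Theta(dK\log\binom{d+K}{K})$, against $O(dK\log K)$ if either the attack or the second model is dropped. In both settings, every estimator needs polynomially more samples for the adversarial discrepancy than suffice for the standard one.

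## 1 Introduction

Robustness transfer asks when a model that resists attack on a source domain also resists it on a target domain. Deng, Gazagnadou, Hong, Mahdavi and Lyu [1] bound the target robust risk through an adversarial discrepancy between the domains. The following quantity controls the cost of estimating that discrepancy.

**Definition 1 ([1]).** For a class $\mathcal H$, a loss $\ell$ and a sample $x_1,\dots,x_n\in\mathbb R^d$, the adversarial Rademacher complexity over $\mathcal H\Delta\mathcal H$ is
$$\mathbb E_\sigma\sup_{h,h'\in\mathcal H}\frac1n\sum_{i=1}^n\sigma_i\max_{\|\delta\|_\infty\le\epsilon}\ell\big(h(x_i+\delta),h'(x_i+\delta)\big),$$
where the $\sigma_i$ are independent uniform signs.

Consider binary linear models with $\|w\|_1\le W$ and data with $\|x\|_\infty\le B$. Theorem 1 of [1] shows that the attack adds at most
$$O\Big(W^2\epsilon(\epsilon+B)\sqrt{d\log n/n}\Big)\tag{1}$$
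to the standard complexity. For a single model it adds at most $W\epsilon/\sqrt n$ [6]. The authors of [1] suggest that the extra $\sqrt d$ comes from coupling two models, but their lower bounds never exceed the standard complexity. This leaves a question: *does sharing a perturbation between two linear models cost a polynomial factor, and which one?*

The answer depends on the number of classes $K$. Our contributions are the following.

- We find the worst-case complexity of $K$-class linear models, up to subpolynomial factors, jointly in $d$, $K$, $n$, $\epsilon$ and $p\in[1,2]$ (Theorem 1). For $p=1$, $K\ge d$ and $n\ge dK$, the attack contributes $W^2\epsilon B\sqrt{dK/n}$. This is (1) times the usual multiclass factor $\sqrt K$.
- For the 0–1 loss, we find the VC dimension of robust disagreement up to constants (Theorem 2).
- We show that these costs apply to every estimator of the adversarial discrepancy. We also construct two domains whose adversarial discrepancy is maximal, although every model has nearly the same robust risk on both (Theorem 3).

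## 2 Related Work

**Discrepancy-based domain adaptation.** The $\mathcal H\Delta\mathcal H$ discrepancy is due to [2, 3]. Zhang et al. [4] treat multiclass scores by evaluating the margin of one model at the label predicted by the other, and we use the same device. Adversarial discrepancies are studied in [1, 5].

**Robust generalization.** Rademacher bounds for one linear model appear in [6, 7, 8]. In the multiclass bound of [6], the attack term is dimension-free when $p=1$. Xiao et al. [9] give upper bounds for networks in terms of entrywise $\ell_1$ norms of the weight matrices. For one halfspace, the attack does not increase the VC dimension [10]. For two halfspaces under Euclidean attack, [11] gives an $O(d^3)$ bound. We know of no earlier lower bound separating the two-model from the one-model adversarial complexity of linear classifiers.

**Codes and convex geometry.** Decoding a polynomial along a random line goes back to Beaver and Feigenbaum [12]; see [13] for locally decodable codes. Decoding by linear programming is due to Feldman, Wainwright and Karger [14]. Briët, Dvir and Gopi [15] relate locally decodable codes to a different failure of uniform convergence. Our upper bound adapts the approximation of zonoids by sampling after a change of density [16].

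**Bit extraction.** Theorem 2 uses bit extraction [17] and the self-similarity of the parabola [18, 19]. Its upper bound counts sign patterns of a linear program, as in [20]. The closest construction is that of [21], where one real parameter realizes many sign patterns for polytopes with few vertices. Membership in such a polytope is a linear program, so for $d\gtrsim K$ our Lemma 3 would also transfer lower bounds from that setting. We give a direct construction that covers $K\gg d$ as well. Bit extraction needs very high precision and does not yield Theorem 1.

## 3 Problem Setup

The letters $c,C$ denote positive absolute constants that may change between occurrences. Fix $1\le p\le2$, let $1/p+1/p^*=1$, and put
$$\mathcal H=\{x\mapsto\mathbf Wx:\ \mathbf W\in\mathbb R^{K\times d}\text{ has rows }w_k\text{ with }\|w_k\|_p\le W\}.$$
For scores $u\in\mathbb R^K$, the prediction $\hat y(u)$ is the first index of a largest entry. The margin at label $y$ is $m_y(u)=u_y-\max_{k\ne y}u_k$. We measure the agreement of two score vectors by
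$$f(u,u')=m_{\hat y(u)}(u)\,m_{\hat y(u)}(u').$$
This function is continuous. In the absence of ties, it is negative exactly when the predictions differ. For $K=2$ it equals $(u_1-u_2)(u'_1-u'_2)$, the product studied in [1].

We compare three classes, in which $h,h'$ range over $\mathcal H$:
$$\begin{aligned}
f\circ\mathcal H\Delta\mathcal H&=\{x\mapsto f(h(x),h'(x))\},\\
\tilde m\circ\mathcal H&=\Big\{(x,y)\mapsto\min_{\|\delta\|_\infty\le\epsilon}m_y(h(x+\delta))\Big\},\\
\tilde f\circ\mathcal H\Delta\mathcal H&=\Big\{\tilde f_{h,h'}:x\mapsto\min_{\|\delta\|_\infty\le\epsilon}f(h(x+\delta),h'(x+\delta))\Big\}.
\end{aligned}$$
If $\ell=\phi(f)$ with $\phi$ non-increasing, the adversarial loss in Definition 1 is $\phi(\tilde f_{h,h'})$.

Let $\mathfrak R_n(\mathcal G)$ be the supremum of the empirical Rademacher complexity of $\mathcal G$ over samples of size $n$ with $\|x_i\|_{p^*}\le B$. We write
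$$\rho=\epsilon d^{1/p^*},\qquad D=\min\{d,K,n/K\},\qquad L=\log(dKn).$$
Thus $\rho$ is the attack radius in the norm of the data, and $\rho=\epsilon$ when $p=1$.

For domains $\mathcal S,\mathcal T$, the adversarial discrepancy of [1] is
$$\mathrm{disc}^{adv}(\mathcal S,\mathcal T)=\sup_{h,h'\in\mathcal H}\Big|(\mathbb E_{x\sim\mathcal S}-\mathbb E_{x\sim\mathcal T})\max_{\|\delta\|_\infty\le\epsilon}\ell\big(h(x+\delta),h'(x+\delta)\big)\Big|.$$
The standard discrepancy $\mathrm{disc}$ is the case $\epsilon=0$. The robust risk $\widetilde{\mathcal R}^{label}_{\mathcal S}(h)$ is the expected worst-case loss of $h(x+\delta)$ against the label of $x$.

## 4 Main Results

### 4.1 Norm-Bounded Setting

We first record two baselines. Neither a second model alone nor an attack alone changes the rate $\sqrt{K/n}$ by more than logarithms.

**Lemma 1 (Baselines).** Let $n\ge K\ge2$ and $\rho\le B/20$. Then
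$$\mathfrak R_n(f\circ\mathcal H\Delta\mathcal H)\le CL^2W^2B^2\sqrt{K/n},\qquad\mathfrak R_n(\tilde m\circ\mathcal H)\le CL^2WB\sqrt{K/n}.$$

The proof is in Appendix B.4. The two ingredients together behave differently.

**Theorem 1 (Adversarial complexity over $\mathcal H\Delta\mathcal H$ with $K$ classes).** Let $1\le p\le2$, $n\ge K\ge2$, $d\ge4\lceil\log_2K\rceil+4$ and $\rho\le B/20$. Put
$$\Psi=W^2B\Big(B+\rho\,D^{1/p-1/2}\Big)\sqrt{\frac Kn}.$$
Then
$$\frac{c\,\Psi}{\omega(D)\log^{3/2}K}\ \le\ \mathfrak R_n(\tilde f\circ\mathcal H\Delta\mathcal H)\ \le\ CL^2\,\Psi,$$
where $\omega(D)=\exp\big(C\sqrt{\log D\,\log\log(3D)}\big)=D^{o(1)}$.

The proof is in Appendices B.1–B.3. In the following comments we ignore logarithms and $\omega(D)$.

1. *The $\sqrt d$ in (1) becomes $\sqrt{\min\{d,K\}}$* when $p=1$ and $n$ is large. It disappears for fixed $K$. For $K\ge d$ and fixed $\epsilon/B$, simply covering all $2dK$ parameters, which is the method of [1], gives the optimal rate.
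2. *With many classes, the $\ell_1$ constraint loses its advantage in the dimension.* If $D=d$, then $\rho D^{1/p-1/2}=\epsilon\sqrt d$ for every $p\in[1,2]$.
3. *Convergence can be slower than $n^{-1/2}$ over a polynomially long range.* For $K\le n\le K\min\{d,K\}$, the attack term is $W^2B\rho\,(K/n)^{1/p^*}$. At $p=1$ it does not decay at all in this range.

The lower bound comes from a set on which $\tilde f$ can be made $\le-\Gamma$ or $\ge0$ in any pattern. It therefore extends to every non-increasing loss with $\phi(-\Gamma)-\phi(0)\ge c\Gamma$, including the hinge and logistic losses. It says nothing about losses that are constant on $(-\infty,0]$.

### 4.2 The 0–1 Loss Setting

The transfer bound in Lemma 2 of [1] needs a loss that obeys the triangle inequality, such as $\ell(u,u')=\mathbf 1[\hat y(u)\ne\hat y(u')]$. For this loss the weight norms are irrelevant, and we allow all inputs in $\mathbb R^d$.

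**Theorem 2 (VC dimension of robust disagreement).** Let $\epsilon>0$ and $d,K\ge C$. The sets
$$\{x:\ \hat y(h(x+\delta))\ne\hat y(h'(x+\delta))\text{ for some }\|\delta\|_\infty\le\epsilon\},\qquad h,h'\in\mathcal H,$$
have VC dimension $\Theta\big(dK\log\binom{d+K}{K}\big)$. The standard disagreement sets and the one-model robust error sets both have VC dimension $O(dK\log K)$.

The proof is in Appendix C. When $K=d$, the VC dimension is $\Theta(d^3)$, although a pair of models has only $2d^2$ parameters.

### 4.3 Technical Novelty

To attack one model, the adversary must leave a decision region. Crossing any one facet suffices, so there is a closed form. Now take two models that differ only in the last class, which the second model never predicts. To make them disagree, the adversary must *enter* a decision region, and hence solve a linear program with $K-1$ constraints.

A row of unit $\ell_1$ norm can hold $d$ signs, but each entry then has size $1/d$ and is too small to read with a useful margin. The row does force the perturbation to copy most of those signs. We therefore store a codeword in the row and use other rows as a local decoder acting on the perturbation. The decoder tolerates errors in the copy and slack in all of its own constraints. Only half of the classes are needed for it, and it serves all the codewords stored in the other half.

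For the upper bound, the attack enters only through a zonotope in $\mathbb R^{2K}$. Approximating it with few generators gives the matching exponent.

## 5 The Adversarial Discrepancy Is Harder to Estimate

A large Rademacher complexity only shows that uniform convergence is slow. The next result applies to every estimator.

Let $K=d$, fix $\epsilon\in(0,1/20]$, and let $d\to\infty$. In the *Lipschitz setting*, $p=1$ and the domains lie in $[-1,1]^d$. With $\phi(t)=\min\{1,\max\{0,-t\}\}$, the pair loss is $\phi(f)$ and the label loss is the ramp $\phi(m_y-1)$. In the *0–1 setting*, both losses are 0–1 losses.

**Theorem 3.** There are an absolute constant $c_0>0$ and a choice $W=d^{o(1)}$ for which the following hold.

(a) The worst-case sample sizes for root mean square error $c_0$ satisfy these bounds:

| Task | Lipschitz setting | 0–1 setting |
|---|---|---|
| $\mathrm{disc}^{adv}$, necessary for any estimator | $d^{2-o(1)}$ | $\Omega(d^3/\log d)$ |
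| $\mathrm{disc}^{adv}$, sufficient | $d^{2+o(1)}$ | $O(d^3)$ |
| $\mathrm{disc}$, or all robust risks uniformly, sufficient | $d^{1+o(1)}$ | $O(d^2\log d)$ |

(b) In either setting and for every labeling function, there are domains with $\mathrm{disc}^{adv}(\mathcal S,\mathcal T)=1$ and
$$\mathrm{disc}(\mathcal S,\mathcal T)+\sup_{h\in\mathcal H}\big|\widetilde{\mathcal R}^{label}_{\mathcal S}(h)-\widetilde{\mathcal R}^{label}_{\mathcal T}(h)\big|\le d^{-1/2+o(1)}.$$

The proof is in Appendix D. On the domains in (b), robustness transfers for every model, yet the bound in Lemma 2 of [1] for the 0–1 loss is at least $1$.

## 6 Conclusion

Coupling two linear models has a polynomial cost, as suspected in [1], but that cost is capped by the number of classes. We have determined its exponent for all $1\le p\le2$. The factor $\omega(D)$ comes from the trade-off between length and locality in Reed–Muller codes. We do not know whether it can be made polylogarithmic.

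## Appendix A. Useful Lemmas

### A.1 Known results

All covers of function classes are in the supremum norm. Besides textbook inequalities, we use the following.

**(F1)** [22, Theorem 4]. Let $2\le q<\infty$. On $n$ points with $\|x\|_q\le b$, the linear functions with $\|w\|_{q^*}\le a$ have an $\eta$-cover of log-size at most $Cq(ab/\eta)^2\log(n(2+ab/\eta))$.

**(F2)** (Dudley). If a class is bounded by $a$ and has covering numbers $\mathcal N(\eta)$ on a sample, its empirical Rademacher complexity is at most $4\alpha+12n^{-1/2}\int_\alpha^a\sqrt{\log\mathcal N(\eta)}\,d\eta$ for every $0<\alpha\le a$.

**(F3)** (Warren; see [23, Corollary 2.1]). Any $r$ polynomials of degree at most $k$ in $v$ real variables take at most $(8ek\max\{1,r/v\})^v$ sign patterns in $\{-,0,+\}^r$.

**(F4)** ([24]; see also [25, Theorem 3]). For some absolute $c_0>0$, estimating the total variation distance between two distributions on $N$ points with root mean square error $c_0$ requires $\Omega(N/\log N)$ samples.

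### A.2 Covering zonotopes

**Lemma 2.** Consider all functions $N_a(\lambda)=\frac1d\sum_{j=1}^d|\langle\lambda,a_j\rangle|$ on the unit $\ell_1$ ball of $\mathbb R^k$, where $\frac1d\sum_j|a_j(i)|^p\le1$ for every $i\in[k]$. Let $0<\eta\le1$ and $M=\min\{d,k,\eta^{-p^*}\}$, omitting the last entry if $p=1$. These functions have a $3\eta$-cover of log-size at most
$$CkM^{2/p-1}\eta^{-2}\log^2(2k/\eta).$$

*Proof.* Put $v=M^{2/p-1}\in[1,k]$. Replace by zero every entry with $|a_j(i)|^{p-1}>1/\eta$; there are none if $p=1$. For each $i$, the removed entries contribute at most $\eta$ to $\frac1d\sum_j|a_j(i)|$. Hence $N_a$ changes by at most $\eta$.

After this truncation, let $F_j=\|a_j\|_\infty$. Each of $d$, $k$ and (for $p>1$) $\eta^{-p^*}$ bounds $\frac1d\sum_jF_j^p$. Since $2-p\le p$, Jensen's inequality gives
$$S:=\frac1d\sum_{j:F_j>0}F_j^{2-p}\le v.$$
If $S=0$, the truncated function is zero. Otherwise choose an index $j$ with $F_j>0$ with probability $F_j^{2-p}/(dS)$, and put $Y=Sa_j/F_j^{2-p}$. Then
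$$\mathbb E|\langle\lambda,Y\rangle|=N_a(\lambda),\qquad\|Y\|_\infty\le v/\eta,\qquad\mathbb EY(i)^2\le\frac Sd\sum_j|a_j(i)|^p\le v.$$
Take $s=\lceil Cv\eta^{-2}\log(2k)\rceil$ independent copies. Symmetrization, contraction and Bernstein's maximal inequality give
$$\mathbb E\sup_\lambda\Big|\frac1s\sum_t|\langle\lambda,Y_t\rangle|-N_a(\lambda)\Big|\le\frac4s\,\mathbb E\Big\|\sum_t\sigma_tY_t\Big\|_\infty\le4\sqrt{\frac{2v\log(2k)}s}+\frac{4v\log(2k)}{\eta s}\le\eta.$$
Fix an outcome with error at most $\eta$, and round all entries of the $Y_t$ to multiples of $\eta$. This adds error at most $\eta$ and leaves at most $(2v/\eta^2+3)^{ks}$ possible functions. ∎

### A.3 From linear programs to pairs of classifiers

**Definition 2.** A *memory* of capacity $N$, gap $\gamma\in(0,1]$ and weight $\Lambda\ge1$ has *work variables* $z$, *control variables* $\xi$, and $N$ fixed *queries* $\xi^1,\dots,\xi^N$ with entries in $[-1,1]$. For every $\beta\in\{0,1\}^N$ it provides linear forms $g_k(z,\xi)$ such that:

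- each form has coefficient $\ell_1$ norm at most $\Lambda$, and nonnegative coefficients on the controls;
- the value $\min_{0\le z\le1}\max_kg_k(z,\xi^i)$ is at most $0$ if $\beta_i=0$, and at least $\gamma$ if $\beta_i=1$.

**Lemma 3.** Let $\rho\le B/20$. Suppose a memory has $s\le d-2$ variables and at most $K-1$ forms. If it has work variables, assume $\rho>0$ and set $\bar\rho=\rho$. Otherwise set $\bar\rho=B/20$. Put
$$\Gamma=\frac{W^2B\bar\rho\,\gamma}{32\Lambda s^{1/p^*}}.$$
There are $x_1,\dots,x_N$ with $\|x_i\|_{p^*}\le B$ such that, for every $\beta$, some $h,h'\in\mathcal H$ satisfy the following.

- If $\beta_i=0$, then $\tilde f_{h,h'}(x_i)\le-\Gamma$, and the predictions differ somewhere in the attack ball around $x_i$.
- If $\beta_i=1$, then $\tilde f_{h,h'}(x_i)\ge0$, and the predictions agree throughout that ball.

Consequently $\mathfrak R_n(\tilde f\circ\mathcal H\Delta\mathcal H)\ge\frac\Gamma4\sqrt{N/n}$ for all $n\ge N$.

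*Proof.* **The points.** Add a control $\star$ whose value in every query is $-\gamma/2$. Give the $s+1$ variables disjoint blocks of $r=\lfloor(d-1)/(s+1)\rfloor\ge d/(8s)$ coordinates in $[d-1]$. Let $\bar\epsilon=\bar\rho d^{-1/p^*}\ge\epsilon$, and define
$$\pi_j(v)=\frac1{2\bar\epsilon r}\sum_{l\in\text{block }j}v_l.$$
The coefficient vector of $\pi_j$ has $\ell_p$ norm $1/(2\bar\epsilon r^{1/p^*})$.

Let $x_i$ equal $2\bar\epsilon\xi_j^i+\epsilon$ on block $j$, where we take $\xi_j^i=0$ for work variables. Set its last coordinate to $B/2$ and unused coordinates to zero. Then $\|x_i\|_{p^*}\le3\bar\rho+B/2\le B$. As $\delta$ varies, the numbers $\pi_j(x_i+\delta)$ range independently over $[\xi_j^i,\xi_j^i+\epsilon/\bar\epsilon]$. For work variables this interval is $[0,1]$.

**The models.** Let $\tau=2\bar\epsilon Wr^{1/p^*}/\Lambda$. Repeat forms until there are $K-1$. In both models, class $k<K$ has score $\tau g_k(\pi(v))$ at input $v$. Class $K$ has score $-\tau\pi_\star(v)$ in $h$ and score $-Wv_d$ in $h'$. All rows have $\ell_p$ norm at most $W$.

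Write $u,u'$ for the scores at $x_i+\delta$. The first $d-1$ coordinates of this point are at most $4\bar\epsilon$ in absolute value, so $|u_k|\le4W\bar\rho\le WB/5$ for $k<K$. Also $u'_K\le-W(B/2-\epsilon)\le-9WB/20$. Thus $m_K(u')\le-WB/4$ throughout the ball.

If $\beta_i=0$, put every control at the lower end of its interval and choose work values that make all forms nonpositive. Then $m_K(u)\ge\tau\gamma/2$. The predictions differ, and $f(u,u')\le-\tau\gamma WB/8\le-\Gamma$.

If $\beta_i=1$, note that raising a control cannot decrease a form. Every $\delta$ therefore gives $\max_{k<K}u_k\ge\tau\gamma>u_K$. The two models have the same top classes, so their predictions agree and $f(u,u')\ge0$.

**The complexity.** Use a sample containing each $x_i$ at least $\lfloor n/N\rfloor$ times and no other points. Let $\Sigma_i$ be the sum of the signs on the copies of $x_i$, and choose $\beta_i=\mathbf 1[\Sigma_i\ge0]$. Adding $\Gamma/2$ to all functions does not change the complexity, which is therefore at least $\frac\Gamma{2n}\sum_i\mathbb E|\Sigma_i|$. Khintchine's inequality gives $\mathbb E|\Sigma_i|\ge\frac12\sqrt{n/N}$. ∎

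## Appendix B. Proofs for the Norm-Bounded Setting

### B.1 Proof of the upper bound of Theorem 1

Fix a sample and set $t_0=(B+\rho D^{1/p-1/2})\sqrt{K/n}\ge B/\sqrt n$. All perturbed scores are bounded by $R=W(B+\rho)$, so $|\tilde f|\le4R^2$. We may therefore assume $t_0<B$.

Where $u_y$ is a largest score, $f=m_y(u)m_y(u')$. Each factor is 2-Lipschitz in $\ell_\infty$ and is bounded by $2R$ on $[-R,R]^{2K}$. Splitting a segment among these $K$ closed convex regions shows that $f$ is $8R$-Lipschitz on this cube.

Stack the two weight matrices into $\mathbf V\in\mathbb R^{2K\times d}$, and let $Z_{\mathbf V}=\mathbf V[-\epsilon,\epsilon]^d$. Then $\tilde f_{\mathbf V}(x)=\min_{\zeta\in Z_{\mathbf V}}f(\mathbf Vx+\zeta)$. With $d_H$ the Hausdorff distance in $\ell_\infty$,
$$|\tilde f_{\mathbf V}(x)-\tilde f_{\mathbf V'}(x)|\le8R\big(\|(\mathbf V-\mathbf V')x\|_\infty+d_H(Z_{\mathbf V},Z_{\mathbf V'})\big).\tag{2}$$
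We cover the two terms separately at a scale $t\in[t_0,B]$.

**The scores.** Apply (F1) with $q=\min\{p^*,\max\{2,\log d\}\}$, for which $\|x_i\|_q\le eB$ and $\|w\|_{q^*}\le W$. Covering each row gives a $Wt$-cover of all clean scores, of log-size at most $CL^2KB^2/t^2$.

**The zonotopes.** The distance $d_H$ is the supremum distance between support functions on the unit $\ell_1$ ball. The support function of $Z_{\mathbf V}$ is
$$\epsilon\|\mathbf V^\top\lambda\|_1=\rho WN_a(\lambda),$$
where $a_j$ is column $j$ of $\mathbf V$ times $d^{1/p}/W$. It takes values in $[0,\rho W]$, so one function is a $Wt$-cover if $t\ge\rho$.

If $t<\rho$, apply Lemma 2 with $k=2K$ and $\eta=t/\rho$. We claim that $M\le2D$. This is clear if $D=\min\{d,K\}$. If $D=n/K$, then $\eta\ge t_0/\rho\ge D^{-1/p^*}$. This gives $\eta^{-p^*}\le D$ when $p>1$, and contradicts $t<\rho$ when $p=1$. So the support functions have a $3Wt$-cover of log-size at most $CL^2K\rho^2D^{2/p-1}/t^2$.

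Group the matrices by their nearest elements in both covers, and keep one matrix from each group. By (2), this gives a $CW^2Bt$-cover of $\tilde f\circ\mathcal H\Delta\mathcal H$ of log-size at most $CL^2nt_0^2/t^2$. By (F2), the complexity is at most
$$CW^2B\Big(t_0+Lt_0\int_{t_0}^B\frac{dt}t\Big)\le CL^2\Psi.$$
The assumption on $d$ was not used. ∎

### B.2 A memory from Reed–Muller codes

Let $\nu=\lceil\log_2K\rceil$, and give each $k\in[K]$ a distinct string $(k_1,\dots,k_\nu)\in\{0,1\}^\nu$. Introduce controls $\mu_{j,0},\mu_{j,1}$ for $j\in[\nu]$, and put $A_k=\sum_j\mu_{j,k_j}$. To *address* $k$, set $\mu_{j,k_j}=0$ for all $j$ and set the other $\mu$'s to $-1$. Then $A_k=0$, and $A_{k'}\le-1$ for $k'\ne k$.

**Lemma 4.** Let $m,H\ge2$ be integers and let $q\ge mH$ be prime. There is a memory with
$$N=\lfloor K/2\rfloor H^m,\qquad\gamma=\frac1{q(m+2)},\qquad\Lambda=\nu+2,$$
that has at most $q^{m+3}+2\nu$ variables and at most $K/2+q^{m+3}$ forms.

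*Proof.* **Encoding.** Index the bits by pairs $(k,a)$ with $k\le\lfloor K/2\rfloor$ and $a\in\{0,\dots,H-1\}^m\subset\mathbb F_q^m$. By interpolation, there are polynomials $P_k$ over $\mathbb F_q$, of degree less than $H$ in each variable, with $P_k(a)=\beta_{k,a}$.

Their total degree is at most $m(H-1)\le q-2$. Since $\sum_{t\in\mathbb F_q}t^i=0$ for $0\le i\le q-2$,
$$\sum_{t=1}^{q-1}P_k(a+tb)=-P_k(a)\qquad\text{for all }b\in\mathbb F_q^m.\tag{3}$$

**Variables.** For $b\in\mathbb F_q^m$ and $v\in\mathbb F_q$, use work variables $X_l(b,v)$ for $0\le l\le m$ and $Y_t(b,v)$ for $2\le t\le q-1$. Write $Y_1=X_m$. The controls are the $\mu$'s, a variable $\theta$, and variables $\alpha_{l,i}$ for $l\in[m]$ and $0\le i<H$.

Query $(k,a)$ addresses $k$ and sets $\theta=1$. It sets $\alpha_{l,i}=0$ if $i=a_l$, and $\alpha_{l,i}=-1$ otherwise.

**Forms.** Let $e_l$ be the unit vectors of $\mathbb F_q^m$. Take the following forms, for all values of their free indices:
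$$\begin{aligned}
&\text{(load)}&&q^{-m}\textstyle\sum_bX_0(b,P_{k'}(b))+A_{k'},&&k'\le\lfloor K/2\rfloor,\\
&\text{(shift)}&&X_l(b,v)-X_{l-1}(b+ie_l,v)+\alpha_{l,i},&&1\le l\le m,\\
&\text{(add)}&&Y_t(b,v+v')-Y_{t-1}(b,v)-X_m(tb,v'),&&2\le t\le q-1,\\
&\text{(test)}&&\theta-Y_{q-1}(b,v),&&v\ne0.
\end{aligned}$$
Only the load forms depend on $\beta$. The others number at most $mHq^{m+1}+(q-2)q^{m+2}+q^{m+1}\le q^{m+3}$. There are $(m+q-1)q^{m+1}+mH+1+2\nu\le q^{m+3}+2\nu$ variables. The sign and weight conditions hold by inspection.

Fix a query $(k,a)$. Write $P=P_k$, $a^l=(a_1,\dots,a_l,0,\dots,0)$, and $S_t(b)=\sum_{j=1}^tP(a+jb)$.

**Case I: $\beta_{k,a}=0$.** Set
$$X_l(b,v)=\mathbf 1[v\ne P(b+a^l)],\qquad Y_t(b,v)=\mathbf 1[v\ne S_t(b)].$$
The load form for $k$ and the shift forms with $i=a_l$ vanish. Every other load or shift form is at most $1-1=0$. In an add form, if both subtracted variables vanish then so does the first, so the form is nonpositive. By (3), $S_{q-1}(b)=0$, so the test forms vanish.

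**Case II: $\beta_{k,a}=1$.** Suppose some assignment makes all forms at most $\eta$. For uniform $b\in\mathbb F_q^m$, put
$$\bar X_l=\mathbb E_bX_l(b,P(b+a^l)),\qquad\bar Y_t=\mathbb E_bY_t(b,S_t(b)).$$
The load form for $k$ gives $\bar X_0\le\eta$. Averaging the shift forms with $i=a_l$ and $v=P(b+a^l)$ gives $\bar X_l\le\bar X_{l-1}+\eta$. Hence $\bar Y_1=\bar X_m\le(m+1)\eta$.

Next average the add forms with $v=S_{t-1}(b)$ and $v'=P(a+tb)$. Since $tb$ is uniform,
$$\bar Y_t\le\bar Y_{t-1}+\bar X_m+\eta\le\bar Y_{t-1}+(m+2)\eta.$$
By (3), $S_{q-1}(b)=-1\ne0$. The test forms therefore give
$$1\le\bar Y_{q-1}+\eta\le(q-1)(m+2)\eta.$$
Thus $\eta\ge\gamma$. ∎

### B.3 Proof of the lower bound of Theorem 1

**The term $W^2B^2\sqrt{K/n}$.** Use no work variables and the $K-1$ forms $\beta_k\theta+A_k$. Query $k$ addresses $k$ and sets $\theta=1$, so its value is $\beta_k$. This memory has $N=K-1$, $\gamma=1$, $\Lambda=\nu+1$ and $s=2\nu+1\le d-2$. Since $1/p^*\le1/2$, Lemma 3 gives
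$$\mathfrak R_n(\tilde f\circ\mathcal H\Delta\mathcal H)\ge c\,\nu^{-3/2}W^2B^2\sqrt{K/n}.\tag{4}$$
This suffices if $\rho=0$ or if $D$ is below any fixed constant.

**The attack term.** Let $\rho>0$ and let $D$ be large. Set
$$m=\Big\lceil\sqrt{\log D/\log\log D}\Big\rceil,\qquad Q=(D/4)^{1/(m+3)},\qquad H=\lfloor Q/(2m)\rfloor.$$
Then $m,H\ge2$. By Bertrand's postulate there is a prime $q\in[mH,2mH]$, and it satisfies $q^{m+3}\le D/4$. Both $\log Q$ and $m\log(4m)$ are $O(\sqrt{\log D\log\log D})$. Therefore
$$H^m\ge\Big(\frac Q{4m}\Big)^m=\frac{D}{4Q^3(4m)^m}\ge\frac D{\omega(D)},\qquad\gamma\ge\frac1{\omega(D)}.\tag{5}$$

The memory of Lemma 4 has at most $K/2+D/4\le K-1$ forms and $s\le D/4+2\nu\le d-2$ variables. Its capacity is at most $KD\le n$, and $s\le3\nu D$. Lemma 3 now gives
$$\mathfrak R_n(\tilde f\circ\mathcal H\Delta\mathcal H)\ge\frac{c\,W^2B\rho}{\omega(D)\,\nu\,(\nu D)^{1/p^*}}\sqrt{\frac{KD}{\omega(D)\,n}}\ge\frac{c\,W^2B\rho\,D^{1/p-1/2}}{\omega(D)^{3/2}\nu^{3/2}}\sqrt{\frac Kn}.$$
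Average this bound with (4) and enlarge the constant in $\omega$. ∎

### B.4 Proof of Lemma 1

The first bound is Appendix B.1 with $\epsilon=0$. For the second, we use the closed form from [6]:
$$\min_{\|\delta\|_\infty\le\epsilon}m_y(\mathbf W(x+\delta))=\min_{k\ne y}\big(\langle w_y-w_k,x\rangle-\epsilon\|w_y-w_k\|_1\big).$$
The clean scores were covered in Appendix B.1, so it remains to cover the pairwise distances.

Let $\chi_k\in L_2([d]\times\mathbb R)$ be the indicator of the pairs $(j,s)$ with $s$ between $0$ and $\epsilon w_{kj}/(WB)$. Then
$$\|\chi_k\|_2\le1,\qquad\|\chi_y-\chi_k\|_2^2=\epsilon\|w_y-w_k\|_1/(WB).$$
For $0<\eta\le1$, the Johnson–Lindenstrauss lemma maps these vectors into a ball of radius $2$ in dimension $O(\eta^{-2}\log K)$, changing squared distances by at most $\eta$. Round the images to an $\eta$-net of that ball, and take $\eta=t/B$.

Together with the cover of the scores, this gives a $CWt$-cover of $\tilde m\circ\mathcal H$ of log-size at most $CL^2KB^2/t^2$, for $B\sqrt{K/n}\le t\le B$. Apply (F2). ∎

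## Appendix C. Proofs for the 0–1 Loss

### C.1 Proof of the lower bound of Theorem 2

By Lemma 3 with $B=20\rho$, it suffices to build a memory of the stated capacity. Its gap and weight do not matter. So we may use any systems of affine equations and inequalities in $(z,\xi)$ that are feasible for query $i$ exactly when $\beta_i=0$.

To convert such systems into a memory, add a constant control, rescale the controls, and split each equation into two inequalities. Replace each negative coefficient on a control by a positive coefficient on a negated copy of that control. These steps multiply the size by a constant. The gap is positive by compactness, since there are finitely many pairs $(\beta,i)$.

**Encoding.** Choose positive integers $M,J,T,H$, and put $b=2^{H+1}$ and $V(t)=t(1-t)$. Index the bits by $(k,j,l,r)\in[M]\times[J]\times[T]\times[H]$. Define
$$a_{kjl}=\sum_{r=1}^H\beta_{kjlr}2^r,\qquad\tau_{kj}=\sum_{l=1}^Ta_{kjl}b^{-l}\in[0,1).$$
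The base-$b$ digits $a_{kjl}$ are even.

Let $\mathrm{bit}_R(Y)$ be the coefficient of $2^R$ in the binary expansion of $Y$. Let $\mathcal Q\subset[0,1]^6$ be the convex hull of the points
$$\big(Y/b,\ Y\bmod2,\ V(Y/b),\ R/H,\ R^2/H^2,\ \mathrm{bit}_R(Y)\big),\qquad Y\in\{0,\dots,b-1\},\ R\in[H].$$

**The system.** Query $(k,j,l,r)$ supplies as controls the unit vector $e_j\in\mathbb R^J$ and the numbers $k,k^2,l,l^2,r,r^2$. The work variables are $t_0$ and $t_i,G_i,o_i$ for $i\in[T]$. For all $k'\in[M]$ and $i\in[T]$, impose
$$|t_0-\tau_{k'j}|\le(k-k')^2,\qquad V(\tau_{k'j})-\sum_{i'=1}^Tb^{-2(i'-1)}G_{i'}\le(k-k')^2,\tag{6}$$
$$(t_{i-1},t_i,G_i,r/H,r^2/H^2,o_i)\in\mathcal Q,\qquad o_i\le(l-i)^2.\tag{7}$$
These constraints are affine, because $\tau_{k'j}$ and $V(\tau_{k'j})$ are linear functions of $e_j$.

**Feasibility implies $\beta_{kjlr}=0$.** Each point in (7) is the mean under some distribution of $(Y_i,R_i)$. Its fourth and fifth coordinates force $R_i=r$. Also $\mathbb EY_i=bt_{i-1}$ and $\Pr(Y_i\text{ odd})=t_i$. With $Y_i'$ an independent copy,
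$$b^2\big(V(t_{i-1})-G_i\big)=\tfrac12\mathbb E(Y_i-Y_i')^2\ge\tfrac12\Pr(Y_i-Y_i'\text{ odd})=V(t_i).\tag{8}$$
Equality holds exactly when $Y_i$ is supported on at most two consecutive integers. Telescoping (8) gives
$$\sum_ib^{-2(i-1)}G_i\le V(t_0)-b^{-2T}V(t_T)\le V(t_0).$$
For $k'=k$, (6) gives $t_0=\tau_{kj}$ and the reverse inequality. So equality holds in (8) for every $i$.

Put $\hat t_i=\sum_{i'>i}a_{kji'}b^{i-i'}\in[0,1)$, so that $t_0=\hat t_0$. If $t_{i-1}=\hat t_{i-1}$, then $\mathbb EY_i=a_{kji}+\hat t_i$, which forces $Y_i\in\{a_{kji},a_{kji}+1\}$. Since $a_{kji}$ is even, $t_i=\hat t_i$ and $o_i=\beta_{kjir}$. By induction this holds for all $i$. The constraint $o_l\le0$ then gives $\beta_{kjlr}=0$.

**The converse.** If $\beta_{kjlr}=0$, use the distributions just described. Equality holds in (8) and $\hat t_T=0$, so (6) holds for $k'=k$. The constraints with $k'\ne k$ or $i\ne l$ that have a square on the right hold because that square is at least $1$.

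**Size.** The polytope $\mathcal Q$ has at most $b^2$ vertices. It can be described by $b^2$ extra work variables and seven equations. It can also be described, without extra variables, by at most $b^{12}$ facet inequalities and six equations. The numbers of variables and forms are therefore
$$\big(O(J+Tb^2),\ O(M+T)\big)\qquad\text{or}\qquad\big(O(J+T),\ O(M+Tb^{12})\big).$$
Use the first description if $d\ge K$ and the second otherwise. Let $\kappa=\max\{d,K\}/\min\{d,K\}$ and $H=\max\{1,\lfloor\frac1{12}\log_2\kappa\rfloor\}$, so that $b^{12}\le2^{24}\kappa$.

Take $M=\lfloor cK\rfloor$, $J=\lfloor cd\rfloor$ and $T=\lfloor c\min\{d,K\}\rfloor$, with $c$ small enough for Lemma 3 to apply. The capacity is
$$MJTH\asymp dK\min\{d,K\}\log(2\kappa)\asymp dK\log\binom{d+K}K.$$
∎

### C.2 Proof of the upper bounds of Theorem 2

Fix labels $y\ne y'$. The event that the two models predict $y$ and $y'$ at $x+\delta$ is a system $\mathbf A(x+\delta)\ge0$ with $k=2K-2$ rows, a fixed subset of which are strict. The entries of $\mathbf A$ are linear in the $2dK$ weights. Put
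$$\psi_x(\lambda)=\langle\lambda,\mathbf Ax\rangle+\epsilon\|\mathbf A^\top\lambda\|_1.$$
By Motzkin's transposition theorem, the system has no solution in the attack ball exactly when there is a certificate $\lambda\ge0$. This means that either $\psi_x(\lambda)<0$, or $\psi_x(\lambda)=0$ and $\lambda$ is positive on a strict row.

The hyperplanes $(\mathbf A^\top\lambda)_j=0$ cut $\mathbb R_+^k$ into pointed cones on which $\psi_x$ is linear. If a certificate is written as a sum of vectors on extreme rays of its cone, one summand is also a certificate.

Each extreme ray is determined by $k-1$ independent hyperplanes among these $d$ and the $k$ coordinate hyperplanes. It is thus spanned by one of $E=2\binom{d+k}{k-1}$ signed cofactor vectors, whose entries have degree at most $k-1$ in the weights.

Fix $n$ points. First specify the signs of all entries of $\lambda$ and $\mathbf A^\top\lambda$, for all these vectors and all $(y,y')$. This involves at most $K^2E(d+k)$ polynomials of degree at most $k$. Given those signs, the values $\psi_{x_i}(\lambda)$ are at most $K^2En$ polynomials of degree at most $k$, and their signs determine all $n$ losses.

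If the points are shattered, two applications of (F3) give
$$2^n\le\big(CK^3E(d+K)n\big)^{4dK}.$$
Since $E\le4K\binom{d+K}K^2$ and $d+K\le\binom{d+K}K$, it follows that $n=O\big(dK\log\binom{d+K}K\big)$.

Standard disagreement on $n$ points is determined by the signs of at most $nK^2$ linear forms in the weights. For one-model robust error, first fix the signs of the at most $dK^2$ differences $w_{yj}-w_{kj}$. The closed form in Appendix B.4 then leaves at most $nK$ linear forms. In both cases, shattering $n\ge dK$ points implies $2^n\le(CK^2\cdot n/(dK))^{2dK}$ by (F3). Hence $n=O(dK\log K)$. ∎

## Appendix D. Proof of Theorem 3

In the Lipschitz setting, use the Reed–Muller memory of Appendix B.3 with $D=K=d$ and $B=1$. By (5) and Lemma 3, it has $N=d^{2-o(1)}$ and $\Gamma\ge cW^2\epsilon/(\omega(d)\log d)$. Choose $W=d^{o(1)}$ so that $\Gamma\ge1$. In the 0–1 setting, Theorem 2 gives $N=\Theta(d^3)$.

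In both cases we obtain $N$ points on which the adversarial pair loss realizes every function with values in $\{0,1\}$. Since the loss lies in $[0,1]$, any two domains supported on these points satisfy
$$\mathrm{disc}^{adv}(\mathcal S,\mathcal T)=\mathrm{TV}(\mathcal S,\mathcal T).\tag{9}$$

**(a)** The first row follows from (9) and (F4). For the other rows, use the empirical distributions. The error is bounded by the uniform deviations of the relevant loss class. By symmetrization and bounded differences, these have root mean square $O(\mathfrak R_n+n^{-1/2})$. In the Lipschitz setting, apply contraction with Theorem 1 and Lemma 1. In the 0–1 setting, apply Theorem 2 and the bound $\mathfrak R_n\le C\sqrt{\mathrm{VC}/n}$.

**(b)** Discard a point if necessary so that $N$ is even, and pair up the points. Independently for each pair, assign a random member to $\mathcal S$ and the other to $\mathcal T$. Make each domain uniform on its points. By (9), $\mathrm{disc}^{adv}=1$.

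For any $[0,1]$-valued class $\mathcal G$,
$$\mathbb E\sup_{g\in\mathcal G}|\mathbb E_{\mathcal S}g-\mathbb E_{\mathcal T}g|=\frac2N\,\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^{N/2}\sigma_i\big(g(x_{2i})-g(x_{2i-1})\big)\Big|\le4\mathfrak R_{N/2}(\mathcal G)+\frac C{\sqrt N}.$$
Apply this to the standard pair loss and to the robust label loss. By Lemma 1 or Theorem 2, the right side is at most $d^{-1/2+o(1)}$ for both. Some assignment therefore makes the sum of the two suprema at most $d^{-1/2+o(1)}$. ∎
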